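\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Main Result}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\comp}{\underline{\mathcal{C}}_f}

\begin{document}

\title{A Midpoint Proof of the Instance-Dependent\\ Lower Bound for Kernelized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the instance-dependent regret lower bound of Shekhar and Javidi for bandits in a Mat\'ern Reproducing Kernel Hilbert Space (RKHS). The known proof tests the objective $f$ against a perturbation $f+h$, using visit counts, the chain rule for relative entropy and the data-processing inequality. We instead compare $f+h$ with $f-h$. On every run of the algorithm, $h$ cancels from the rewards when the two regrets are added, and the cross terms cancel when the two likelihoods are multiplied. One application each of the Cauchy--Schwarz and Jensen inequalities then gives the theorem, with its stated constant and scale. The argument needs no test, no visit count and no information-theoretic lemma. It also shows that the bound holds for the realized regret with probability tending to one.
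\end{abstract}

\section{Introduction}

An agent wishes to maximize an unknown function $f$ on $\X=[0,1]^d$, knowing only that its norm in a Mat\'ern RKHS is at most $M$. It chooses points $x_1,\dots,x_n$ one at a time, sees a noisy value of $f$ at each, and is charged the cumulative regret
\[
\Reg(f)=\sum_{t=1}^n\Big(\max_{\X} f-f(x_t)\Big).
\]
A minimax lower bound shows that every algorithm does badly on some function. The main theorem of \citet[Theorem~1]{sj} concerns a given function: an algorithm with a good worst-case guarantee must pay, on $f$ itself, for ruling out the places where a higher peak could be hidden. This note gives a simpler proof of that theorem. Their paper also contains an algorithm with a regret upper bound, a separate result that we do not treat.

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:lower} states the theorem. The proof is Appendix~\ref{app:proof}, and Appendix~\ref{app:bump} verifies the standard bump estimate that it uses. Appendices~\ref{app:examples} and~\ref{app:ext} discuss the statement and are not needed for the proof.

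\subsection{Overview of Results}

Let $W_n$ be the worst-case expected regret of the algorithm. Let $\comp(\Delta)$ be the complexity term of Shekhar and Javidi, a weighted count of disjoint balls on which $f$ is at least $\Delta$-suboptimal (Definition~\ref{def:comp}).

\begin{informal}
With $N(0,\sigma^2)$ noise and $0<\|f\|<M$, every algorithm satisfies, for all $n$ and $\Delta>0$,
\[
\E_f[\Reg(f)]\ \ge\ \frac49\,\sigma^2\,\comp(\Delta)\,\log\frac{n\Delta}{4W_n}.
\]
\end{informal}

Their theorem is the case $\Delta=n^{-(1-a)}$ and $W_n=o(n^a)$, in which the logarithm eventually exceeds any constant.

\subsection{Related Work}

\emph{Lower bounds.} Minimax lower bounds for Mat\'ern kernels are due to \citet{scarlett}. \citet{cai} simplified the proof using a change-of-measure lemma and the compactly supported bumps of \citet{bull}. \citet{ma} treat general kernels by the chain rule and Pinsker's inequality. \citet{sj} place bumps in the dyadic level sets of a given $f$, and we use their bumps unchanged. \citet{potfer} give a Lipschitz counterpart in integral form.

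\emph{Existing proofs.} Shekhar and Javidi count the visits to each ball, bound a Kullback--Leibler (KL) divergence by the chain rule, pass to Bernoulli laws by the data-processing lemma of \citet{garivier}, and estimate the two Bernoulli means. The shortest alternative we know adapts the finite-armed argument of \citet[Chapter~16]{ls}. It selects the event that most queries fall in the ball, turns two regrets into error probabilities, and invokes the Bretagnolle--Huber inequality and the divergence decomposition. The usual proof of the Bretagnolle--Huber inequality already contains a Cauchy--Schwarz step and a Jensen step. Our proof keeps those two steps and replaces the rest by two algebraic identities. The KL route can also produce the logarithm above, with a coefficient twice as large and a milder threshold on $n$.

\emph{Origins of the ingredients.} Comparing two hypotheses through their Hellinger affinity is Le Cam's method \citep[see][Chapter~2]{tsybakov}. Our likelihood identity is the parallelogram law, an elementary case of the calculus of Hellinger processes \citep[Chapter~IV]{js}. Neutral reference instances \citep{auer} and pairs of opposite functions \citep[e.g.,][]{ma} are familiar from minimax bounds, and lower bounds in probability go back to \citet{lai}. Our contribution is to make the given instance the midpoint of the two hypotheses, so that their affinity is exactly an expectation under that instance. We do not know of an earlier proof of the theorem along these lines.

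\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

\begin{definition}[Mat\'ern RKHS]\label{def:rkhs}
Fix a Mat\'ern kernel $K$ of smoothness $\nu>0$, with $K(x,x)=1$. Its RKHS on $\R^d$ consists of the continuous $u\in L^2(\R^d)$ with
\[
\|u\|_{\R^d}^2=c_K\int|\hat u(\omega)|^2(\kappa^2+|\omega|^2)^{\nu+d/2}\,d\omega<\infty,
\]
where $c_K,\kappa>0$ depend only on $K$ \citep[Theorem~10.12]{wendland}. Its RKHS $\HH$ on $\X$ consists of the restrictions of these functions, and the norm $\|\cdot\|$ is the least norm of an extension \citep{aronszajn}. We write $\HH(M)=\{\phi\in\HH:\|\phi\|\le M\}$. Every $\phi\in\HH$ satisfies $|\phi(x)|\le\|\phi\|$.
\end{definition}

\begin{definition}[Algorithm]
For each budget $n$, an algorithm $\A$ draws a random seed $U$ and chooses $x_t\in\X$ as a measurable function of $U$ and the earlier observations $y_1,\dots,y_{t-1}$. We call $(U,y_1,\dots,y_n)$ the \emph{transcript}.
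\end{definition}

\emph{Notation.} We write $B(z,w)=\{x\in\X:|x-z|<w\}$, where $|\cdot|$ is the Euclidean norm, and $x^*$ for a maximizer of $f$. Logarithms are natural.

\subsection{Problem Statement}

We seek a lower bound on the expected regret on $f$ under the following assumptions.

\begin{assumption}\label{as:norm}
The objective satisfies $\|f\|=(1-\lambda)M$ for some $\lambda\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:noise}
Under an objective $\phi$, the observations are $y_t=\phi(x_t)+\eta_t$, where the $\eta_t$ are i.i.d.\ $N(0,\sigma^2)$ and independent of $U$.
\end{assumption}

Under $\phi$, the transcript therefore has density
\begin{equation}\label{eq:density}
p_\phi=(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac1{2\sigma^2}\sum_{t=1}^n\big(y_t-\phi(x_t)\big)^2\Big)
\end{equation}
with respect to the product of the law of $U$ and Lebesgue measure on $\R^n$. Integrals over transcripts refer to this measure, and $\E_\phi[F]=\int Fp_\phi$. Each $x_t$ is the same function of the transcript for all $\phi$. Hence every $\Reg(\phi)$ is a nonnegative function on this one space.

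\section{Lower Bounds}\label{sec:lower}

The theorem applies to algorithms that do well on the whole class.

\begin{definition}[$a_0$-consistency]\label{def:consistent}
Let $W_n=\sup_{\phi\in\HH(M)}\E_\phi[\Reg(\phi)]$. The algorithm is \emph{$a_0$-consistent} if $W_n=o(n^a)$ for every $a>a_0$.
\end{definition}

\begin{definition}[Bump function]
Let $g(x)=\exp\big(1-1/(1-|x|^2)\big)$ for $|x|<1$ and $g(x)=0$ otherwise, and put $M_\nu=\|g\|_{\R^d}$.
\end{definition}

Thus $0\le g\le g(0)=1$. A change of variables (Appendix~\ref{app:bump}) gives
\begin{equation}\label{eq:bump}
\big\|g\big((\cdot-z)/w\big)\big\|\le M_\nu w^{-\nu}\qquad(z\in\X,\ 0<w\le1).
\end{equation}

\subsection{Overview of the argument}

Take a bump $h$ that vanishes at $x^*$ and lifts some other point $\Delta$ above $f(x^*)$. Adding $h$ raises the maximum by at least $\Delta$, while subtracting it does not lower the maximum. The rewards under $f+h$ and $f-h$ average to the reward under $f$. So the two regrets sum to at least $n\Delta$, wherever the queries fall.

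If both expected regrets are small, the densities $p_{f+h}$ and $p_{f-h}$ can therefore overlap only slightly. Their geometric mean is exactly $p_f\,e^{-Q/2}$, where $Q=\sigma^{-2}\sum_t h(x_t)^2$. Hence $Q$ must be large \emph{under $f$}. Since $h$ is supported where $f$ is suboptimal, this costs regret on $f$.

\subsection{A general lower bound}

\begin{definition}[Complexity term]\label{def:comp}
For $\Delta>0$ and $k\ge0$, put
\[
\Z_k=\{x\in\X:2^k\Delta\le f(x^*)-f(x)<2^{k+1}\Delta\},\qquad
w_k=\Big(\frac{3\cdot2^k\Delta M_\nu}{\lambda M}\Big)^{1/\nu}.
\]
Let $m_k$ be the largest number of disjoint balls $B(z,w_k)$, $z\in\X$, contained in $\Z_k$, with $m_k=0$ if $w_k>1$. Define
\[
\comp(\Delta)=\sum_{k\ge0}\frac{m_k}{2^{k+2}\Delta}.
\]
\end{definition}

The sum is finite, since $\Z_k$ is empty once $2^k\Delta>2M$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:norm} and~\ref{as:noise}, every algorithm satisfies, for all $n\ge1$ and $\Delta>0$,
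\begin{equation}\label{eq:finite}
\E_f[\Reg(f)]\ \ge\ \frac49\,\sigma^2\,\comp(\Delta)\,\log\frac{n\Delta}{4W_n}.
\end{equation}
In particular, if the algorithm is $a_0$-consistent and $a>a_0$, then
\begin{equation}\label{eq:sj}
\E_f[\Reg(f)]\ \ge\ \frac{7\log2}{4}\,\sigma^2\,\comp\big(n^{-(1-a)}\big)
\end{equation}
for all large $n$, namely whenever $W_n\le n^a/64$.
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:reading}
Inequality~\eqref{eq:sj} is Theorem~1 of \citet{sj}. Their text allows more than one reading on three points. In each case, Appendix~\ref{app:examples} shows that the reading we do not adopt makes the statement false.
\begin{itemize}
\item[(a)] Consistency is uniform over $\HH(M)$, as in their abstract and Main Result~1. Their Definition~7 is worded for each fixed function, but their proof applies it to perturbations that vary with $n$.
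\item[(b)] The packed balls lie inside $\Z_k$, as in their Section~3.1.2 and Remarks~3 and~4. It is not enough that the centers do.
\item[(c)] Their appendix takes ``large $n$'' to mean expected regret at most $2n^a$ on $f$ and its perturbations, and works at scale $16n^{-(1-a)}$. At the stated scale $n^{-(1-a)}$, a constant smaller than $2$ is necessary.
\end{itemize}
They also state \eqref{eq:bump} for all $w>0$. It fails for large $w$, because its left side is at least $1$, and this is why we require $w_k\le1$. The requirement excludes no Euclidean ball that fits in the cube; see also Appendix~\ref{app:ext}.
\end{remark}

The same proof controls the realized regret.

\begin{corollary}\label{cor:prob}
In the setting of \eqref{eq:finite}, for every $s>0$,
\[
\mathbb P_f\big(\Reg(f)<s\,\sigma^2\comp(\Delta)\big)\le2e^{9s/8}\sqrt{W_n/(n\Delta)}.
\]
Hence, for an $a_0$-consistent algorithm and $a>a_0$, the regret $\Reg(f)$ is at least the right side of \eqref{eq:sj} with probability tending to one.
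\end{corollary}

\section{Conclusion}

Placing $f$ midway between the two hypotheses reduces the lower bound to two facts: the total reward is linear in the objective, and the Gaussian log-likelihood is quadratic in it. The kernel enters only through the bump estimate, so the proof applies to any norm ball with such an estimate, including Lipschitz and H\"older classes. The exact likelihood identity does rely on Gaussian noise, which the original theorem also assumes.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{An inequality for one perturbation}

\begin{proposition}\label{prop:mid}
Let $\Delta>0$. Suppose that $f\pm h\in\HH(M)$, that $h(x^*)=0$, and that $\max(f+h)\ge f(x^*)+\Delta$. Then $Q=\sigma^{-2}\sum_{t=1}^n h(x_t)^2$ satisfies
\begin{equation}\label{eq:mid}
\E_f\big[e^{-Q/2}\big]\le2\sqrt{\frac{W_n}{n\Delta}}
\qquad\text{and}\qquad
\E_f[Q]\ge\log\frac{n\Delta}{4W_n}.
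\end{equation}
\end{proposition}

\begin{proof}
Write $r_\pm=\Reg(f\pm h)\ge0$ and $p_\pm=p_{f\pm h}$. Since $\max(f-h)\ge f(x^*)$, every transcript satisfies
\[
r_++r_-=\sum_{t=1}^n\big(\max(f+h)+\max(f-h)-2f(x_t)\big)\ge n\Delta.
\]
By \eqref{eq:density} and the identity $(u-v)^2+(u+v)^2=2u^2+2v^2$, we also have $p_+p_-=e^{-Q}p_f^2$. Therefore
\begin{equation}\label{eq:pointwise}
n\Delta\,e^{-Q}p_f^2\ \le\ (r_++r_-)\,p_+p_-\ \le\ (r_+p_++r_-p_-)(p_++p_-).
\end{equation}
The two factors on the right have integrals at most $2W_n$ and exactly $2$. Taking square roots and integrating, the Cauchy--Schwarz inequality gives $\sqrt{n\Delta}\;\E_f[e^{-Q/2}]\le\sqrt{4W_n}$. The second claim follows from Jensen's inequality, $e^{-\E_f[Q]/2}\le\E_f[e^{-Q/2}]$.
\end{proof}

\subsection{From Proposition~\ref{prop:mid} to Theorem~\ref{thm:main}}

We may assume $\comp(\Delta)>0$. List the balls counted in Definition~\ref{def:comp}, over all $k$, as $B_1,\dots,B_m$. They are disjoint, because the sets $\Z_k$ are. For $B_i=B(z_i,w_k)\subset\Z_k$, put
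\[
\delta_i=2^k\Delta,\qquad h_i=3\delta_i\,g\big((\cdot-z_i)/w_k\big),\qquad Q_i=\sigma^{-2}\sum_{t=1}^n h_i(x_t)^2.
\]
Note that $\sum_i1/\delta_i=4\comp(\Delta)$.

Proposition~\ref{prop:mid} applies to each $h_i$. Indeed, $\|h_i\|\le\lambda M$ by \eqref{eq:bump}, so $f\pm h_i\in\HH(M)$. Next, $h_i(x^*)=0$ because $x^*\notin B_i$. Finally, $(f+h_i)(z_i)>f(x^*)-2\delta_i+3\delta_i\ge f(x^*)+\Delta$.

The function $h_i^2/(9\delta_i)$ vanishes off $B_i$, and on $B_i$ it is at most $\delta_i\le f(x^*)-f$. Hence $f(x^*)-f\ge\sum_i h_i^2/(9\delta_i)$ on all of $\X$. Summing over the queries gives
\begin{equation}\label{eq:sum}
\Reg(f)\ \ge\ \frac{\sigma^2}{9}\sum_{i=1}^m\frac{Q_i}{\delta_i}.
\end{equation}
Taking expectations and using \eqref{eq:mid} proves \eqref{eq:finite}. If $\Delta=n^{-(1-a)}$ and $W_n\le n^a/64$, the logarithm in \eqref{eq:finite} is at least $4\log2$. Since $16/9>7/4$, this proves \eqref{eq:sj}. \qed

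\subsection{Proof of Corollary~\ref{cor:prob}}

Again assume $\comp(\Delta)>0$. Let $\bar Q$ be the average of the $Q_i$ with weights proportional to $1/\delta_i$. By convexity and \eqref{eq:mid}, $\E_f[e^{-\bar Q/2}]\le2\sqrt{W_n/(n\Delta)}$. By \eqref{eq:sum}, $\Reg(f)\ge\frac49\sigma^2\comp(\Delta)\bar Q$. The event in the corollary thus implies $e^{-\bar Q/2}>e^{-9s/8}$, and Markov's inequality finishes the proof. \qed

\section{Proof of the Bump Estimate}\label{app:bump}

This computation is standard \citep{bull,cai}. As $g$ is smooth with compact support, $M_\nu<\infty$. The function $u=g((\cdot-z)/w)$ has $|\hat u(\omega)|=w^d|\hat g(w\omega)|$. Substituting $\xi=w\omega$ in Definition~\ref{def:rkhs} gives, for $w\le1$,
\[
\|u\|^2\le\|u\|_{\R^d}^2
=w^{-2\nu}c_K\int|\hat g(\xi)|^2(w^2\kappa^2+|\xi|^2)^{\nu+d/2}\,d\xi
\le w^{-2\nu}M_\nu^2.
\]

\section{Counterexamples for Remark~\ref{rem:reading}}\label{app:examples}

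Let $d=1$. Fix $0<a_0<a<1$ and an $a_0$-consistent algorithm $\A_0$, with worst-case regret $W_n^0$. Such a choice exists because the members of $\HH(M)$ are uniformly H\"older continuous \citep{kleinberg}. Put $\Delta=n^{-(1-a)}$. Whenever $m_0\ge1$, inequality \eqref{eq:sj} asserts regret of order at least $n^{1-a}$.

The first two examples imitate Hodges' superefficient estimator \citep[Chapter~8]{vdv}. Given $f$, take a dense sequence $(u_j)$ in $[0,1]$ and let $\ell=\lceil\log n\rceil$. For large $n$, the algorithm $\A_f$ first queries each of $u_1,\dots,u_\ell$ exactly $\ell^4$ times. If every sample mean is within $1/\ell$ of $f(u_j)$, it plays $x^*$ from then on. Otherwise it starts $\A_0$ afresh and follows it until the budget runs out.

Under any objective, the probability that some sample mean errs by more than $1/\ell$ is at most $2\ell e^{-\ell^2/(2\sigma^2)}=o(1/n)$. Each query costs at most $2M$, so $\A_f$ has expected regret $O(\log^5n)$ on $f$. Call $\phi\in\HH(M)$ \emph{deceptive at $n$} if $x^*$ does not maximize $\phi$ and $|\phi(u_j)-f(u_j)|\le2/\ell$ for all $j\le\ell$. Uniformly over all other $\phi\in\HH(M)$, the expected regret of $\A_f$ is at most $W_n^0+O(\log^5n)$.

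\paragraph{(a) Consistency for each fixed function is not enough.}
Take $f(x)=-cx^b$, with an integer $b>\nu$ and $c>0$ such that $\|f\|=M/2$. By continuity, a fixed $\phi$ is deceptive at only finitely many $n$. So $\A_f$ has expected regret $o(n^{a'})$ on each fixed $\phi$, for every $a'>a_0$. But $\Z_0$ is an interval of length of order $\Delta^{1/b}$, while $w_0$ has the smaller order $\Delta^{1/\nu}$. Thus $m_0\ge1$, and \eqref{eq:sj} fails for all large $n$.

\paragraph{(b) Packing only the centers is not enough.}
Let $\nu>1$ and $f(x)=-cx$, with $c>0$ such that $\|f\|=M/2$. The class $\HH(M)$ is bounded in the Sobolev space $H^{\nu+1/2}(0,1)$, hence relatively compact in $C^1[0,1]$. If there were deceptive functions at infinitely many $n$, a subsequence would converge in $C^1$, necessarily to $f$. Its members would eventually be decreasing and so maximized at $x^*=0$, a contradiction. Hence $\A_f$ satisfies Definition~\ref{def:consistent}. A packing that constrains only the centers has $m_0\ge1$ as soon as $\Z_0$ is nonempty, so \eqref{eq:sj} would fail for all large $n$.

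\paragraph{(c) The threshold $2n^a$ is not enough.}
Fix a large $n$ and take $f(x)=-\frac32\Delta x$. Then $\Z_0=[2/3,1]$, all other $\Z_k$ are empty, and $m_0\ge1$. Query $0$ for the first $n$ rounds and follow $\A_0$ in any later ones. This fixed delay preserves consistency. At budget $n$ the regret on each $f+h_i$ is at most $2n\Delta=2n^a$, yet the regret on $f$ is zero.

\section{Extensions}\label{app:ext}

\emph{Using only the original perturbations.} The explicit condition of Shekhar and Javidi involves only $f$ and the functions $f+h_i$. Theorem~\ref{thm:main} remains true when $W_n$ is replaced by the largest expected regret on these finitely many functions. To see this, take $h=h_i$ and $r=\Reg(f)$. A query inside $B_i$ costs at least $\Delta$ under $f$, and a query outside costs at least $\Delta$ under $f+h$. So $r_++r\ge n\Delta$, and \eqref{eq:pointwise} can be replaced by
\[
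n\Delta\,e^{-Q}p_f^2\ \le\ r_+p_+p_-+r\,p_f^2\ \le\ (r_+p_++r\,p_f)(p_-+p_f).
\]
The rest of the proof is unchanged.

\emph{Overlapping balls.} The original paper speaks of both $w_k$-packings and $2w_k$-packings. If the balls inside $\Z_k$ need only have centers $w_k$ apart, a volume comparison shows that each point lies in at most $3^d$ of them. Then \eqref{eq:sum} and \eqref{eq:finite} lose a factor $3^d$. The logarithm tends to infinity, so \eqref{eq:sj} still holds for all large $n$.

\emph{Radii above one.} If \eqref{eq:bump} is granted for a radius $w_k>1$, as in the original paper, Appendix~\ref{app:proof} covers that term unchanged. Even without this, such terms can be restored in \eqref{eq:sj} for all large $n$ at which $\comp(n^{-(1-a)})>0$. Their counts are bounded in terms of $d$, and their weights decrease geometrically from that of any retained term. They therefore multiply $\comp$ by at most a constant depending on $d$, which the logarithm again absorbs.

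\end{document}
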